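# EFFICIENT REGRESSION WITH WAVELET ESTIMATED SCORES FOR ROUGH ERROR DENSITIES

Claude

*Autonomous unpublished manuscript*

Key Words: Asymptotic efficiency; Score function; Infinite Fisher information; Wavelets.

## ABSTRACT

Efficient slope estimation with estimated scores is extended to a class of error densities $f$ with infinite Fisher information. These densities are $\alpha$-rough: they are Hölder of every order below $\alpha$, and their squared increments at lag $\delta$, divided by $\delta^{2\alpha}$, average to a function $a$ at a polynomial rate. The number of covariates is fixed and the leverages are at most $n^{-1+o(1)}$. If $1/4<\alpha<1$ and $J_\alpha(f)=c_\alpha\int(a/f)^{3/(2\alpha+1)}$ is finite, an estimator that knows neither $f$ nor $\alpha$ is asymptotically normal at rate $n^{3/(4\alpha+2)}$ with variance $1/J_\alpha(f)$. The constant $c_\alpha$ is explicit, and the variance is estimated consistently. For almost every member of a Gaussian family of $\alpha$-rough densities, no estimator has smaller local asymptotic risk. For $\alpha\le1/4$, the best rate exponent in the same sense is $2/(4\alpha+1)$.

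## 1 Introduction

Suppose that we observe
$$y_i=\mathbf x_i^T\boldsymbol\beta+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $\boldsymbol\beta\in\mathbb R^p$, $p$ is fixed, and the design matrix $\mathbf X$ is nonrandom, centered and of full rank. The errors are independent with a common unknown density $f$, which absorbs the intercept. When the Fisher information $I(f)=\int f'^2/f$ is finite, an estimator is efficient if
$$(\mathbf X^T\mathbf X)^{1/2}(\widehat{\boldsymbol\beta}-\boldsymbol\beta)\Rightarrow N\big(0,I(f)^{-1}\mathbf I_p\big).\tag{1.2}$$

Van Eeden (1970), Beran (1974) and Stone (1975) attained efficiency in location models by estimating the score $-f'/f$. Dionne (1981), Bickel (1982) and Naranjo and McKean (1997) treated regression. Kwessi, Abebe and De Souza, cited below as KAD, estimate the score with wavelets. Their main result, Theorem 4.2, is the efficiency of a one-step rank estimator when $I(f)<\infty$ and $f'/f$ is monotone. More recent root-$n$ theory covers optimal convex losses (Feng et al., 2024) and nonmonotone rank scores (Tu et al., 2026).

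When $I(f)=\infty$, faster rates are possible. Lai and Lee (2008) and Kao et al. (2024) obtain them by selecting a power loss from the data. Gupta et al. (2023) attain the information of a smoothed version of a symmetric law. Compton and Valiant (2025), Wang and Gao (2026) and Compton and Schramm (2026) attain two-point testing rates, up to constants or logarithms, for symmetric log-concave laws and related classes. Compton and Valiant also show that these rates are not attainable for all symmetric unimodal laws.

We ask what replaces $I(f)$ in (1.2) when $f$ is irregular throughout an interval, as a Brownian local time is. For the $\alpha$-rough densities of Section 2 with $1/4<\alpha<1$, put $q=2\alpha+1$ and $\kappa=\Gamma(q)\sin\pi\alpha$. The answer is $n^{3/q-1}J_\alpha(f)$, where
$$J_\alpha(f)=c_\alpha\int\Big(\frac af\Big)^{3/q},\qquad c_\alpha=\frac{\kappa^{3/q}}{q\sin\{\pi(3-q)/q\}}.\tag{1.3}$$
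Here $a$ is the weak limit of $\delta^{-2\alpha}\{f(\cdot+\delta)-f\}^2$. We have $c_{1/2}=1/2$, and $c_\alpha\to1$ as $\alpha\to1$. A smooth density has $\alpha=1$ and $a=f'^2$, so (1.3) continues the Fisher information to fractional smoothness.

For designs with leverages at most $n^{-1+o(1)}$, our results go beyond those of KAD as follows:

1. if $1/4<\alpha<1$ and $J_\alpha(f)<\infty$, one data-driven estimator is asymptotically normal at rate $n^{3/(4\alpha+2)}$ with variance $1/J_\alpha(f)$, and it gives valid Wald tests;
2. this rate and this constant are optimal at almost every density of the Gaussian families in Section 5;
3. if $0<\alpha\le1/4$, the optimal exponent in the same sense is $2/(4\alpha+1)$;
4. if $I(f)<\infty$, the estimator in item 1 agrees, with probability tending to one, with a classical estimator of the user's choice, so (1.2) is retained.

Several ideas are borrowed. Dalalyan et al. (2006) used weighted quadratic criteria, and a Gaussian prior on the nuisance function, to study the shift of a smooth signal in white noise. Dalalyan (2007) chose the weights by blockwise shrinkage. In those papers the unknown function affects only the second-order risk, whereas here it determines the rate and the leading constant. Formula (2.3) is analogous to the information for time delay estimation in Knapp and Carter (1976). Kernel criteria in pairs of residuals occur in Erdogmus and Principe (2002). The threshold $1/4$ and the scale $n^{-2/(4\alpha+1)}$ are familiar from quadratic functionals (Bickel and Ritov, 1988) and testing (Ingster, 1987).

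Section 2 gives the assumptions and two lemmas on kernels. Section 3 constructs the score and Section 4 the slope estimator. Section 5 proves the lower bounds.

## 2 Preliminaries

Put $z_i=(\mathbf X^T\mathbf X/n)^{-1/2}\mathbf x_i$ and $\theta=(\mathbf X^T\mathbf X/n)^{1/2}\boldsymbol\beta$. Then $\sum z_i=0$ and $\sum z_iz_i^T=n\mathbf I_p$. The residuals are $e_i(t)=y_i-z_i^Tt$. In proving upper bounds we translate the parameter so that $\theta=0$. Write $\Delta_\delta f(u)=f(u+\delta/2)-f(u-\delta/2)$. We use the following conditions.

$(H_1)$ $\max_i|z_i|=n^{o(1)}$.

$(H_2)$ An initial estimator $t_0$ satisfies $t_0-\theta=O_p(n^{-1/2})$.

$(H_3)$ The density $f$ is *$\alpha$-rough* for some $\alpha\in(0,1)$. This means that $f$ is Hölder on $\mathbb R$ of every order below $\alpha$, and that for some $C$, some $\gamma\in(0,1]$ and some $a\ge0$ with $0<\int a<\infty$,
$$\sup_{u<v}\Big|\delta^{-2\alpha}\int_u^v(\Delta_\delta f)^2-\int_u^va\Big|\le C\delta^\gamma,\qquad0<\delta\le1.\tag{2.1}$$

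$(H_4)$ $\alpha>1/4$ and $J_\alpha(f)<\infty$, with the convention $0/0=0$.

**Remark 2.1.** Under $(H_3)$, $f$ is bounded, $\|\Delta_\delta f\|_2^2\le C|\delta|^{2\alpha}$ for all $\delta$, and $I(f)=\infty$. No moment of the errors is assumed.

The Wilcoxon estimator satisfies $(H_2)$ under $(H_1)$ and $(H_3)$. To see this, let $D(t)=n^{-1}\sum_{i<i'}|e_i(t/\sqrt n)-e_{i'}(t/\sqrt n)|$. For fixed $t$, $\nabla D(t)$ has mean $2t\int f^2+o(1)$. Its variance is bounded uniformly in $t$ by the Efron–Stein inequality. By convexity, a minimizer $t^*$ satisfies $\nabla D(t)^T(t-t^*)\ge0$. Applying this at $\pm B$ times each coordinate vector gives $|t^*|\le3\sqrt pB$ with probability $1-O(B^{-2})-o(1)$.

Throughout, $L=\log n$, $N=n^{1/4}$ and $W=n^{1/q}$. The positive constants $c,C$ may change from line to line. We write $X\prec Y$ if $(E|X|^r)^{1/r}\le C_{r,\epsilon}n^\epsilon Y$ for all $r\ge1$ and $\epsilon>0$, uniformly in suppressed parameters. Such bounds are preserved by products and by maxima over polynomially many indices.

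The identity $|r|^{2\alpha}=(\kappa/\pi)\int(1-\cos\omega r)|\omega|^{-q}d\omega$ shows that a rapidly decreasing $g$ with $\int g=0$ satisfies
$$-\frac12\int g(r)|r|^{2\alpha}dr=\frac\kappa{2\pi}\int\Big(\int g(r)\cos\omega r\,dr\Big)|\omega|^{-q}d\omega.\tag{2.2}$$
Define the local spectrum $s(u,\omega)=\kappa a(u)|\omega|^{-q}$ and the measure $d\mu=du\,d\omega/(2\pi)$. For $3/2<q<3$ we have $\int_0^\infty v^{2-q}(1+v^q)^{-1}dv=\pi/[q\sin\{\pi(3-q)/q\}]$. Hence, under $(H_4)$,
$$\mathcal I_n:=\int\frac{\omega^2s^2}{fs+f^2/n}\,d\mu=n^{3/q-1}J_\alpha(f)=W^{2-2\alpha}J_\alpha(f).\tag{2.3}$$

Fix a smooth $w\ge0$ supported in $[-1,1]$ with $\sum_{k\in\mathbb Z}w(\cdot-k)=1$, and put
$$\sigma_{jk}(u,\omega)=w(L\log|\omega|-j)\,w(Lu-k),\qquad j\in\mathbb Z,\quad|k|\le L^2.$$
The first factors are the Fourier transforms of dilates of a band-limited wavelet. The second factors localize in space.

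**Definition 2.2.** Let $\Omega$ lie between two positive powers of $n$. A *symbol at scale $\Omega$* is either the *global* symbol $\sigma_\Omega(\omega)=w(\log(|\omega|/\Omega))$, or a *local* symbol $\sum\lambda_{jk}\sigma_{jk}$. In the latter, the sum is over $|j/L-\log\Omega|\le2\log L$ and $|k|\le L^2$, and the coefficients are nonrandom with $|\lambda_{jk}|\le L$.

A smooth function $G(u,r)$ is a *kernel of order $m$* if $\int G\,dr=\int rG\,dr=0$ and
$$|\partial_u^l\partial_r^{l'}G(u,r)|\prec\Omega^{1+m+l'}(1+\Omega|r|)^{-6}\qquad\text{for each }l,l'\ge0.$$
We write $G[x,y]=G((x+y)/2,x-y)$.

To a symbol $\sigma$ associate
$$K(u,r)=\frac1{2\pi}\int\sigma(u,\omega)e^{i\omega r}d\omega,\qquad A_\sigma=\int\omega^2\sigma s\,d\mu.$$
As a function of $(u,\omega/\Omega)$, the symbol is supported in $L^{-3}\le|\omega/\Omega|\le L^3$, and each derivative is bounded by a power of $L$. Thus $K$ has order $0$, and it is even in $r$. Subscripts on $K$ denote derivatives. The operation $\partial_r$ raises the order of a kernel by one. The order is unchanged by $\partial_u$, by reflection in $r$, and by translations of size $O(1/\Omega)$.

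The first lemma computes expectations.

**Lemma 2.3.** *Assume $(H_3)$. A kernel of order $m$ satisfies $EG[\varepsilon_1,\varepsilon_2]\prec\Omega^{m-2\alpha}$. For a global symbol, and for a local symbol when $\alpha>1/4$,*
$$-EK_{rr}[\varepsilon_1,\varepsilon_2]=A_\sigma+O(n^{-c}\Omega^{2-2\alpha}).\tag{2.4}$$
*In the local case with $\alpha>1/4$, the function $\psi(x)=-EK_r[x,\varepsilon_1]$ satisfies*
$$E\psi(\varepsilon_1)^2=\int\omega^2\sigma^2fs\,d\mu+O(n^{-c}\Omega^{2-2\alpha}),\qquad EK_r[\varepsilon_1,\varepsilon_2]^2=\int\omega^2\sigma^2f^2d\mu+O(n^{-c}\Omega^3).\tag{2.5}$$

*Proof.* Taylor's formula and the two vanishing moments give
$$\int G(x\pm r/2,r)\,dr\prec\Omega^{m-2}.\tag{2.6}$$
Since $2f(u+r/2)f(u-r/2)=f(u+r/2)^2+f(u-r/2)^2-(\Delta_rf(u))^2$, it follows that
$$EG[\varepsilon_1,\varepsilon_2]+\frac12\iint G(u,r)(\Delta_rf(u))^2du\,dr\prec\Omega^{m-2}.\tag{2.7}$$
The first assertion follows from $\|\Delta_rf\|_2^2\le C|r|^{2\alpha}$. For a global symbol, (2.4) follows from (2.7), (2.1) and (2.2).

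Now let $\alpha>1/4$. Suppose that $\varphi$ vanishes outside an interval of length $4L$, and let $\|\varphi\|_*$ be its supremum norm plus its Hölder constant of order $1/4$. Approximate $\varphi$ by a step function of mesh $\delta^{\gamma/2}$ and use (2.1) on each step. This gives
$$\Big|\delta^{-2\alpha}\int\varphi(\Delta_\delta f)^2-\int\varphi a\Big|\le CL\delta^{\gamma/8}\|\varphi\|_*.\tag{2.8}$$
The same bound is trivial for $\delta>1$. Taking $\varphi=K_{rr}(\cdot,r)$ in (2.7) and using (2.2) proves (2.4) for local symbols.

Put $\psi_1(x)=-\int K_r(x,r)f(x-r)dr$. Uniformly in $x$, we have $\psi-\psi_1\prec1$ and $\psi_1\prec\Omega^{1-\alpha}$. So it suffices to treat $\psi_1$. As $\int K_r\,dr=0$,
$$E\psi_1(\varepsilon_1)^2=-\frac12\iiint f(x)K_r(x,r)K_r(x,r')\{f(x-r)-f(x-r')\}^2dx\,dr\,dr'.$$
Apply (2.8), with $\delta=|r-r'|$, to $\varphi=fK_r(\cdot,r)K_r(\cdot,r')$ translated by $(r+r')/2$. Removing the translation from $\int\varphi a$ costs at most $C|r+r'|^{1/4}\|\varphi\|_*$. After integration in $r$ and $r'$, the total error is $\prec\Omega^{2-2\alpha-\gamma/8}$. The main term is evaluated by applying (2.2) to the autocorrelation of $K_r(x,\cdot)$. This gives the first formula in (2.5).

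For the second, replace $f(u+r/2)f(u-r/2)$ by $f(u)^2$, with error $\prec\Omega^{3-\alpha}$, and use Parseval's identity. □

The second lemma controls fluctuations. It does not require $(H_1)$ or (2.1).

**Lemma 2.4.** *Let $f$ be Hölder of every order below $\alpha\in(0,1)$, let $\Omega^{2\alpha+1}\le n$, and let $G$ have order $m$. Let $c_i,c_{ii'}\prec1$ be nonrandom. Uniformly in $x$ and in nonrandom shifts $d_i$,*
$$\frac1n\sum_ic_iG[x,\varepsilon_i-d_i]\prec\Omega^{m-\alpha},\qquad\frac1n\sum_i|G[x,\varepsilon_i]|\prec\Omega^m.\tag{2.9}$$
*Moreover, $T(t)=n^{-2}\sum_{i\ne i'}c_{ii'}G[e_i(t),e_{i'}(t)]$ satisfies*
$$\sup_{|t|\le1}|T(t)-ET(t)|\prec\Omega^{m-\alpha}/\sqrt n.\tag{2.10}$$

*Proof.* By (2.6) and Hölder continuity, $EG[x,\varepsilon_i-d_i]\prec\Omega^{m-\alpha}$. Boundedness of $f$ gives $E|G[x,\varepsilon_i-d_i]|^r\prec\Omega^{r(m+1)-1}$ for $r\ge1$. By Rosenthal's inequality, each average in (2.9) differs from its mean by $\prec\Omega^m(\Omega/n)^{1/2}\le\Omega^{m-\alpha}$. This proves (2.9).

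Replacing $\varepsilon_i$ by an independent copy changes $T(t)$ by $\prec\Omega^{m-\alpha}/n$. Indeed, we may condition on $\varepsilon_i$ and its copy and apply (2.9). Burkholder's inequality for the Doob martingale of $T(t)$ now gives (2.10) for fixed $t$. The Lipschitz constant of $T$ is at most a power of $n$, so a net of polynomial size gives the supremum. □

## 3 Estimation of Score Function

A symbol $\sigma$ determines an estimated score, a score statistic and an estimate of $A_\sigma$:
$$\widehat\psi_t(x)=-\frac1n\sum_iK_r[x,e_i(t)],\qquad U_\sigma(t)=\frac1n\sum_iz_i\widehat\psi_t(e_i(t)),$$
$$\widehat A_\sigma(t)=-\frac1{n^2}\sum_{i\ne i'}K_{rr}[e_i(t),e_{i'}(t)].$$
All three are linear in $\sigma$. Let $\mathcal B_\Omega=\{t:|t|\le n^{-1/100}/\Omega\}$.

**Lemma 3.1.** *Assume $(H_1)$, $(H_3)$ and $\alpha>1/4$. For symbols at a scale $\Omega\le W$, we have $U_\sigma(0)\prec\Omega^{1-\alpha}/\sqrt n$ and*
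$$\sup_{t\in\mathcal B_\Omega}\Big(\|\nabla U_\sigma(t)+A_\sigma\mathbf I_p\|+|\widehat A_\sigma(t)-A_\sigma|\Big)\prec n^{-c}\Omega^{2-2\alpha}.$$

*Proof.* Since $K_r[x,y]$ is antisymmetric,
$$U_\sigma(t)=-\frac1{2n^2}\sum_{i\ne i'}(z_i-z_{i'})K_r[e_i(t),e_{i'}(t)]$$
and $EU_\sigma(0)=0$. So (2.10) gives the first bound. Differentiation gives
$$\nabla U_\sigma(t)=\frac1{2n^2}\sum_{i\ne i'}(z_i-z_{i'})\Big\{(z_i-z_{i'})^TK_{rr}+\tfrac12(z_i+z_{i'})^TK_{ur}\Big\}[e_i(t),e_{i'}(t)].$$

Apply the first assertion of Lemma 2.3 to translated kernels. On $\mathcal B_\Omega$ the expectations of the $K_{ur}$ terms are $\prec\Omega^{1-2\alpha}$. The expectations of the $K_{rr}$ terms differ from their values at $t=0$ by $\prec|t|\Omega^{3-2\alpha}$. Also $\sum_{i\ne i'}(z_i-z_{i'})(z_i-z_{i'})^T=2n^2\mathbf I_p$. Hence (2.4) gives the required approximations to $E\nabla U_\sigma(t)$ and $E\widehat A_\sigma(t)$.

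By (2.10), the fluctuations are $\prec\Omega^{2-\alpha}/\sqrt n\le n^{-1/(2q)}\Omega^{2-2\alpha}$. □

For a map $U$, a number $M>0$ and a starting point $t$, let $\mathcal N(U,M,t)$ be the result of $\lceil L\rceil$ iterations of $t\mapsto t+U(t)/M$. Set $\mathcal N(U,0,t)=t$.

Suppose that $\|\mathbf I_p+\nabla U/M\|\le\eta\le1/2$ on a ball centered at $0$ that contains $t$ and $2U(0)/M$. One iteration from a point $t'$ of the ball ends within $\eta|t'|$ of $U(0)/M$. The iterates therefore stay in the ball, and
$$|\mathcal N(U,M,t)-U(0)/M|\le2\eta|U(0)/M|+\eta^L|t|.\tag{3.1}$$

The score is chosen in two steps. The first improves $t_0$ and locates the relevant frequencies. Let $\widehat A_0=\widehat A_{\sigma_N}(t_0)$. When $\widehat A_0>L$, put
$$t_1=\mathcal N(U_{\sigma_N},\widehat A_0,t_0),\qquad\widehat q=\max\Big\{1,\,3-\frac{\log\widehat A_0}{\log N}\Big\},\qquad\widehat W=n^{1/\widehat q}.$$

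The second step shrinks each wavelet block. Put
$$\widehat A_{jk}=\max\{\widehat A_{\sigma_{jk}}(t_1),0\},\qquad\nu_{jk}=\int\omega^2\sigma_{jk}\,d\mu,\qquad\widehat g_k=\frac Ln\sum_iw(Le_i(t_1)-k)+\frac1{\log L},$$
$$\widehat\lambda_{jk}=\min\big\{1,(\log L-|j/L-\log\widehat W|)_+\big\}\,\frac{\widehat A_{jk}}{\widehat g_k(\widehat A_{jk}+\widehat g_k\nu_{jk}/n)}.\tag{3.2}$$
The selected symbol and the estimated information are
$$\widehat\sigma=\sum\widehat\lambda_{jk}\sigma_{jk},\qquad\widehat{\mathcal I}_n=\sum\widehat\lambda_{jk}\widehat A_{jk}.$$

**Theorem 3.2.** *Assume $(H_1)$–$(H_4)$. With probability tending to one, $\widehat A_0>L$ and $t_1\in\mathcal B_W$. There is a nonrandom local symbol $\sigma=\sum\lambda_{jk}\sigma_{jk}$ at scale $W$ such that $\sum|\widehat\lambda_{jk}-\lambda_{jk}|=O_p(n^{-c})$. Moreover,*
$$A_\sigma\sim\mathcal I_n,\qquad V_\sigma:=\int\omega^2\sigma^2(fs+f^2/n)\,d\mu\sim\mathcal I_n,\qquad\widehat{\mathcal I}_n=A_\sigma\{1+O_p(n^{-c})\}.$$

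*Proof.* The number $A_0=A_{\sigma_N}$ is a positive constant times $N^{3-q}$. Lemma 3.1 gives $\widehat A_0/A_0=1+O_p(n^{-c})$. Together with (3.1), it also gives
$$t_1=O_p(n^{-1/2-(1-\alpha)/4+\epsilon})\qquad\text{for every }\epsilon>0.$$
The concave function $\frac12+\frac{1-\alpha}4-\frac1{2\alpha+1}$ equals $1/48$ at $\alpha=1/4$ and $1/6$ at $\alpha=1$. Thus $P(t_1\in\mathcal B_W)\to1$.

Define $W_0$ as $\widehat W$ is defined, with $A_0$ in place of $\widehat A_0$. Then $W_0\asymp W$ and $\log(\widehat W/W_0)=O_p(n^{-c})$. Define $\lambda_{jk}$ by (3.2), using $W_0$ and
$$A_{jk}=A_{\sigma_{jk}},\qquad g_k=L\int w(Lu-k)f(u)\,du+1/\log L.$$
With probability tending to one, both sets of weights vanish unless $|j/L-\log W|\le2\log L$. The number of remaining indices is at most $L^C$. For these indices,
$$\max|\widehat A_{jk}-A_{jk}|=O_p(n^{-c}W^{2-2\alpha}),\qquad\max|\widehat g_k-g_k|=O_p(n^{-c}),\qquad\nu_{jk}/n\ge L^{-C}W^{2-2\alpha}.$$
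The first bound is Lemma 3.1. The second follows from Chebyshev's inequality and the Lipschitz property of $w$. The partial derivatives of $A/\{g(A+g\nu/n)\}$ in $A$ and $g$ are bounded by $n/(g^2\nu)$ and $2/g^2$. This proves the assertion about the weights. Since $A_{jk}\le L^CW^{2-2\alpha}$, it also gives $\widehat{\mathcal I}_n=A_\sigma+O_p(n^{-c}W^{2-2\alpha})$.

For large $n$, Hölder continuity gives $f\le g_k$ on the support of $w(L\cdot-k)$. Since $\sum\sigma_{jk}\le1$, Jensen's inequality yields
$$V_\sigma\le\sum\lambda_{jk}^2g_k(A_{jk}+g_k\nu_{jk}/n)\le\sum\lambda_{jk}A_{jk}=A_\sigma.$$
The Cauchy–Schwarz inequality gives $A_\sigma^2\le V_\sigma\mathcal I_n$. It therefore remains to prove that $\liminf A_\sigma/\mathcal I_n\ge1$.

Let $u$ be a Lebesgue point of $a$ with $f(u)>0$, and let $v\ne0$. For the indices with $\sigma_{jk}(u,Wv)\ne0$, we have $g_k\to f(u)$ and $nA_{jk}/\nu_{jk}\to s(u,v)$. The first factor in (3.2) is eventually one. Hence $\sigma(u,Wv)$ tends to $s/\{f(s+f)\}$, evaluated at $(u,v)$. By Fatou's lemma,
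$$\liminf\frac{A_\sigma}{W^{3-q}}=\liminf\int v^2\sigma(u,Wv)s(u,v)\,d\mu\ge\int\frac{v^2s^2}{f(s+f)}\,d\mu=J_\alpha(f).\qquad\square$$

## 4 Estimation of Slope Parameter

At the true parameter, $U_\sigma$ is a linear rank statistic whose scores depend on the order statistics. This yields its limit law.

**Theorem 4.1.** *Under $(H_1)$–$(H_4)$, $(n/\mathcal I_n)^{1/2}U_{\widehat\sigma}(0)\Rightarrow N(0,\mathbf I_p)$.*

*Proof.* By Lemma 3.1 and Theorem 3.2, we may replace $\widehat\sigma$ by $\sigma$. Put $h_i=\widehat\psi_0(\varepsilon_i)$ and $\widehat V=n^{-1}\sum h_i^2$. Antisymmetry gives $\sum h_i=0$, and (2.9) gives $\max|h_i|\prec W^{1-\alpha}$. By (2.5) and $W^3/n=W^{2-2\alpha}$,
$$E\widehat V=\frac{(n-1)(n-2)}{n^2}E\psi(\varepsilon_1)^2+\frac{n-1}{n^2}EK_r[\varepsilon_1,\varepsilon_2]^2=V_\sigma+o(\mathcal I_n).$$

Replace $\varepsilon_l$ by an independent copy. By the second bound in (2.9), the absolute changes in the $h_i$, $i\ne l$, have sum $\prec W$. So $\widehat V$ changes by $\prec W^{2-\alpha}/n$. The Efron–Stein inequality shows that its standard deviation is $\prec W^{2-\alpha}/\sqrt n=W^{2-2\alpha-1/2}$. Thus $\widehat V/\mathcal I_n\to1$ in probability.

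Given the order statistics, $(h_i)$ is a uniform random permutation of a fixed vector. For a unit vector $v$, the sum $\sum v^Tz_ih_i$ has conditional mean zero and variance $\varsigma^2=n^2\widehat V/(n-1)$. By Bolthausen (1984), the Kolmogorov distance between its standardized conditional law and $N(0,1)$ is at most
$$\frac C{n\varsigma^3}\sum_i|v^Tz_i|^3\sum_i|h_i|^3\le\frac{C\max|z_i|\max|h_i|}{(n\widehat V)^{1/2}}=o_p(1).$$
The Cramér–Wold device completes the proof. □

Let $\widehat\theta^\circ$ be any estimator intended for finite Fisher information, such as that of KAD. Define
$$\widehat\theta=\begin{cases}\mathcal N(U_{\widehat\sigma},\widehat{\mathcal I}_n,t_1),&\widehat A_0>L,\\ \widehat\theta^\circ,&\widehat A_0\le L,\end{cases}\qquad\widehat{\boldsymbol\beta}=(\mathbf X^T\mathbf X/n)^{-1/2}\widehat\theta.\tag{4.1}$$
The symbol $\widehat\sigma$ is held fixed during the iterations. No part of the construction uses $f$, $a$ or $\alpha$.

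**Theorem 4.2.** *(i) Under $(H_1)$–$(H_4)$,*
$$n^{3/(4\alpha+2)}(\mathbf X^T\mathbf X/n)^{1/2}(\widehat{\boldsymbol\beta}-\boldsymbol\beta)\Rightarrow N\big(0,J_\alpha(f)^{-1}\mathbf I_p\big).$$
*Moreover, $\widehat{\mathcal I}_n/\mathcal I_n\to1$ in probability, and $(\widehat{\mathcal I}_n\mathbf X^T\mathbf X)^{1/2}(\widehat{\boldsymbol\beta}-\boldsymbol\beta)\Rightarrow N(0,\mathbf I_p)$.*

*(ii) If $I(f)<\infty$ and $(H_2)$ holds, then $P(\widehat\theta=\widehat\theta^\circ)\to1$.*

*Proof.* (i) Apply Lemma 3.1 to each block and sum with the weights of Theorem 3.2. This gives
$$\sup_{t\in\mathcal B_W}\|\mathbf I_p+\nabla U_{\widehat\sigma}(t)/\widehat{\mathcal I}_n\|=O_p(n^{-c}).$$
By Theorem 4.1, $U_{\widehat\sigma}(0)/\widehat{\mathcal I}_n=O_p(W^{-3/2})$, which is of smaller order than the radius of $\mathcal B_W$. So (3.1) gives
$$\widehat\theta=U_{\widehat\sigma}(0)/\widehat{\mathcal I}_n+o_p(W^{-3/2}).$$
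The assertions follow from Theorems 3.2 and 4.1, because $n\mathcal I_n=n^{3/q}J_\alpha(f)$.

(ii) Here $f$ is bounded and $f'\in L^2$, so $f$ is Hölder of order $1/2$. For the symbol $\sigma_N$, Parseval's identity gives $|EK_{rr}[e_i(t),e_{i'}(t)]|\le\|f'\|_2^2$ for all $t$ and $i\ne i'$. By (2.10) with $\alpha=1/2$, the fluctuations of $\widehat A_{\sigma_N}$ on $|t|\le1$ are $\prec n^{-1/8}$. Thus $\widehat A_0=O_p(1)$. □

For example, let $\mathbf M$ have full row rank $d$, and suppose that $\mathbf M\boldsymbol\beta=0$. Under $(H_1)$–$(H_4)$, the Wald statistic
$$\widehat{\mathcal I}_n(\mathbf M\widehat{\boldsymbol\beta})^T\{\mathbf M(\mathbf X^T\mathbf X)^{-1}\mathbf M^T\}^{-1}\mathbf M\widehat{\boldsymbol\beta}$$
is asymptotically $\chi^2(d)$. The rate of convergence need not be known to carry out the test.

For rougher densities the exponent changes.

**Theorem 4.3.** *Assume $(H_1)$–$(H_3)$ with $\alpha\le1/4$, and let $1/2<\rho<2/(4\alpha+1)$. There is an estimator, depending on $\alpha$ and $\rho$ but not otherwise on $f$, that is within $n^{-\rho}$ of $\theta$ with probability tending to one.*

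*Proof.* For the global symbol $\sigma_\Omega$, let $Q_\Omega(t)=n^{-2}\sum_{i\ne i'}K[e_i(t),e_{i'}(t)]$. If $\phi$ is the characteristic function of $f$, the expectation of a summand is
$$\frac1{2\pi}\int\sigma_\Omega(\omega)|\phi(\omega)|^2\cos\{\omega(z_i-z_{i'})^Tt\}\,d\omega.$$
By (2.4), $\int\omega^2\sigma_\Omega|\phi|^2\asymp\Omega^{2-2\alpha}$. Therefore, when $\Omega|t|\max|z_i|=o(1)$,
$$EQ_\Omega(0)-EQ_\Omega(t)\asymp\Omega^{2-2\alpha}|t|^2.$$
For $\Omega\le n^\rho$, Hoeffding's decomposition gives
$$\operatorname{Var}Q_\Omega(t)\le C\Big(\frac{\|K*f\|_2^2}n+\frac{\|K\|_2^2}{n^2}\Big)\le C\Big(\frac{\Omega^{-2\alpha}}n+\frac\Omega{n^2}\Big)\le Cn^{-b}\Omega^{-4\alpha},$$
where $b=1-\rho(4\alpha+1)/2>0$.

Take $\eta=b/(2p+9)$, $\delta_l=n^{-1/4-l\eta}$ and $\Omega_l=n^{-\eta}/\delta_l$. Start from $t^{(0)}=t_0$. Let $t^{(l+1)}$ maximize $Q_{\Omega_l}$ over the points of $\delta_{l+2}\mathbb Z^p$ within $2\delta_l$ of $t^{(l)}$.

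Suppose that $t^{(l)}$ is within $\delta_l$ of $\theta$. The candidates then belong to a nonrandom set of $O(n^{2p\eta})$ points, and one candidate is within $\sqrt p\,\delta_{l+2}$ of $\theta$. At any candidate farther than $\delta_{l+1}$ from $\theta$, the expected criterion is smaller by at least $c\Omega_l^{-2\alpha}n^{-4\eta}$. By Chebyshev's inequality, such a candidate is selected with probability $O(n^{(2p+8)\eta-b})=o(1)$. Stop at the first $l$ with $\delta_l\le n^{-\rho}$. The number of steps does not depend on $n$. □

## 5 Asymptotic Efficiency

An estimator can be tailored to any single density. We therefore prove that the preceding results can be improved only on a null set of densities.

Let $f_0$ be a $C^1$ density with bounded derivative and $I(f_0)<\infty$. Let $R\not\equiv0$ be smooth, with compact support $S\subset\{f_0>0\}\cap(-\ell/2,\ell/2)$. For $k\in\mathbb Z\setminus\{0\}$ put
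$$\omega_k=\frac{2\pi k}\ell,\qquad\tau_k^2=\frac\kappa\ell|\omega_k|^{-q},\qquad\phi_k(x)=\cos\omega_kx+\sin\omega_kx,\qquad\chi_k=-\frac{(R\phi_{-k})'}{\omega_k}.$$
The $\phi_k$ are orthogonal over a period, with squared norm $\ell$. Also $\int\chi_k=0$, and
$$\chi_k=R\phi_k-R'\phi_{-k}/\omega_k,\qquad\chi_k'=\omega_kR\phi_{-k}+O(1),\qquad\Big\|\sum v_k\chi_k\Big\|_2^2\le C\sum v_k^2.\tag{5.1}$$
With independent standard normal $\xi_k$, define
$$f_\xi=f_0+\sum_k\tau_k\xi_k\chi_k,\qquad\mathcal P=\{\xi:f_\xi>0\text{ on }S\}.$$

We use standard bounds for Gaussian trigonometric series (Kahane, 1985). The supremum norm of the sum over $m<|k|\le m'$ is $O(m^{-\alpha}\sqrt{\log m})$ in every $L^r$, uniformly in $m'\le\infty$. Almost surely, the series converges uniformly and is Hölder of every order below $\alpha$. A centered Gaussian element of $C(S)$ gives positive probability to every ball about zero, so $P(\mathcal P)>0$.

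**Lemma 5.1.** *For almost every $\xi\in\mathcal P$, $f_\xi$ is an $\alpha$-rough density with $a=R^2$. It satisfies $(H_4)$ if $\alpha>1/4$.*

*Proof.* The process $Z=\sum\tau_k\xi_k\phi_k$ is stationary, and $\|\Delta_\delta f_\xi-R\Delta_\delta Z\|_2=O(\delta)$ almost surely. Comparing a sum with an integral gives
$$E(\Delta_\delta Z)^2=2\sum\tau_k^2(1-\cos\omega_k\delta)=\delta^{2\alpha}+O\big(\delta^{\min(q,2)}\log(2/\delta)\big).$$
The Gaussian quadratic form $\int_u^vR^2(\Delta_\delta Z)^2$ has variance at most
$$C\sum\tau_k^4(1-\cos\omega_k\delta)^2\le C\delta^{2\alpha+\min(q,2)}.$$
Since $\min(q,2)>2\alpha$, hypercontractivity shows that $\delta^{-2\alpha}\int_u^vR^2(\Delta_\delta Z)^2-\int_u^vR^2$ is $O(\delta^c)$ in every $L^r$, with $c$ independent of $r$.

For $2^{-m-1}\le\delta\le2^{-m}$, take a net of mesh $2^{-Cm}$ in $(u,v,\delta)$. Markov's inequality and the Borel–Cantelli lemma give the bound $O(\delta^{c/2})$ on these nets almost surely. Hölder continuity extends it to all $(u,v,\delta)$, which proves (2.1). Finally, $a/f_\xi$ is bounded and compactly supported. □

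For estimators $T_n$ of $\theta$ and a rate $r_n$, define the local asymptotic risk
$$\mathcal R(f)=\lim_{B\to\infty}\limsup_{n\to\infty}\sup_{|\theta|\le B/r_n}E_{\theta,f}\min\{r_n^2|T_n-\theta|^2,B^2\}.\tag{5.2}$$
Any other center can be reduced to $0$ by translating the data.

**Theorem 5.2.** *Let $T_n$ be any estimators, possibly depending on $\alpha$, $f_0$ and $R$. For almost every $\xi\in\mathcal P$:*

*(i) if $\alpha>1/4$ and $r_n=n^{3/(4\alpha+2)}$, then $\mathcal R(f_\xi)\ge p/J_\alpha(f_\xi)$;*

*(ii) if $\alpha\le1/4$ and $r_n=n^\rho$ with $\rho>2/(4\alpha+1)$, then $\mathcal R(f_\xi)=\infty$.*

Under $(H_1)$, the estimator (4.1) attains equality in (i) when started from an equivariant $t_0$ satisfying $(H_2)$, such as the Wilcoxon estimator.

*Proof.* Fix $\xi^*\in\mathcal P$ and write $f_*=f_{\xi^*}$. Let $f_N$ be its partial sum over $|k|\le N$, including $f_0$. For almost every $\xi^*$, $f_N\to f_*$ uniformly and $\|f_N'\|_2^2=O(N^{2-2\alpha}L)$. Put $J=J_\alpha(f_*)$ in case (i), and $J=0$ in case (ii).

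Let $\Pi_n$ be the law of $\xi$ given $\xi_k=\xi_k^*$ for $|k|\le N$. Then $\Pi_n(\mathcal P)\to1$. Independently, give $\theta$ a smooth prior density $\pi_n$ supported in $|\theta|\le B/r_n$, with $E|\nabla\log\pi_n|^2=C_pr_n^2/B^2$. Let $\varrho_n$ be the Bayes risk of $T_n$ for the loss in (5.2), counting the loss as zero outside $\mathcal P$. Steps 1–4 prove that
$$p(1-\varrho_n/B^2)\le\varrho_n^{1/2}(pJ+C_p/B^2)^{1/2}+o(1).\tag{5.3}$$

*Step 1: removal of the highest frequencies.* Put $N'=n$ in case (i), and $N'=n^\rho$ in case (ii). Let $g$ and $h$ be the parts of the series with $N<|k|\le N'$ and $|k|>N'$. Reweight the law of $g$ by $\zeta^2/E\zeta^2$, where $\zeta=\min\{1,(2-L\|g\|_\infty)_+\}$. Condition $h$ on $\|h\|_\infty\le1/L$. Both changes are $o(1)$ in total variation. The density $f=f_N+g$ now satisfies $f/f_*\to1$ uniformly on $S$ and over the support of the prior.

Given $g$, compare the mixture over $h$ of $(f+h)^{\otimes n}$ with $f^{\otimes n}$. One plus their $\chi^2$ divergence is at most
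$$(1+o(1))\,E\exp\Big(n\int_Sh\tilde h/f\Big)=(1+o(1))\det(\mathbf I-n^2\Gamma^2)^{-1/2}.$$
Here $h,\tilde h$ are independent unconditioned copies, and $\Gamma_{kl}=\tau_k\tau_l\int_S\chi_k\chi_l/f$ for $|k|,|l|>N'$. By (5.1), $0\le\Gamma\le C\operatorname{diag}(\tau_k^2)$. Hence
$$n^2\operatorname{tr}\Gamma^2\le Cn^2(N')^{-4\alpha-1}\to0.$$
The loss is bounded, so dropping $h$ changes $\varrho_n$ by $o(1)$. From now on the errors have density $f=f_N+g$, and sums over $k$ range over $N<|k|\le N'$.

*Step 2: a modified score.* Put $D_{ik}=\sum_{i'\ne i}\chi_k(\varepsilon_{i'})/f(\varepsilon_{i'})$. Let $v$ be a bounded function supported in $S$ and not depending on the random coefficients. Then
$$E\Big[\frac{v(\varepsilon_i)}{f(\varepsilon_i)}\Big(-\xi_k+\frac{2\partial_k\zeta}\zeta+\tau_kD_{ik}\Big)\,\Big|\,\varepsilon_1,\dots,\varepsilon_n\Big]=0.\tag{5.4}$$
Indeed, the integrand times the joint density is a constant multiple of the $\xi_k$-derivative of $v(\varepsilon_i)\zeta^2e^{-\sum_l\xi_l^2/2}\prod_{i'\ne i}f(\varepsilon_{i'})$.

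Fix $\eta>0$. For $x\in S$ let
$$m(x)=\frac{a(x)}{f_*(x)}+\eta,\qquad\lambda_k(x)=\frac{n\ell m(x)\tau_k^2}{1+n\ell m(x)\tau_k^2}.$$
Use (5.4) with $v=\tau_k(1-\lambda_k)\chi_k'$ and sum over $k$. It follows that the score $-\sum z_if'(\varepsilon_i)/f(\varepsilon_i)$ has the same conditional mean, given the errors, as $\widetilde S=-\sum z_iF_i$, where
$$F_i=\frac{f_N'+X+Y_i+Z_0}f(\varepsilon_i),\qquad X=\sum_k\tau_k\lambda_k\chi_k'\xi_k,$$
$$Y_i=\sum_k\tau_k^2(1-\lambda_k)\chi_k'D_{ik},\qquad Z_0=2\sum_k\tau_k(1-\lambda_k)\chi_k'\frac{\partial_k\zeta}\zeta.$$
The $F_i$ are exchangeable and the $z_i$ are centered. Therefore
$$E|\widetilde S|^2=pn(EF_1^2-EF_1F_2)\le\frac{pn^2}{n-1}\,E\int\frac{(f_N'+X+Y_1+Z_0)^2}f.\tag{5.5}$$

*Step 3: the size of the modified score.* We have $\int f_N'^2/f=O(N^{2-2\alpha}L)$. The derivatives of $\zeta$ are polynomially bounded, and they vanish when $\|g\|_\infty<1/L$. So $E\int Z_0^2/f$ is smaller than every negative power of $n$.

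Given $\xi$, $Y_1(x)$ has mean zero, because $\int\chi_k=0$. Thus $EX(x)Y_1(x)=0$. By (5.1) and $\phi_k^2+\phi_{-k}^2=2$,
$$EX(x)^2\le\{a(x)+o(1)\}\sum\omega_k^2\tau_k^2\lambda_k(x)^2.\tag{5.6}$$
Put $b_k=\omega_k\tau_k^2(1-\lambda_k(x))=\omega_k\lambda_k(x)/\{n\ell m(x)\}$, and set $b_k=0$ outside the range of summation. Then
$$E\{Y_1(x)^2\mid\xi\}=(n-1)\int_S\Big(\sum\tau_k^2(1-\lambda_k(x))\chi_k'(x)\chi_k(y)\Big)^2\frac{dy}{f(y)}\le Cn\sum b_k^2.\tag{5.7}$$

In case (ii), both (5.6) and (5.7) are at most $Cn\sum\omega_k^2\tau_k^4\le CnL(N')^{1-4\alpha}$. Hence (5.5) gives $E|\widetilde S|^2=o(r_n^2)$.

In case (i) we need the constant in (5.7). By (5.1), the sum inside the integral equals
$$R(x)R(y)\,\Phi(y-x),\qquad\Phi(r)=\sum b_k\sin\omega_kr,$$
up to an error whose squared $L^2(dy)$ norm is $O(N^{-2}\sum b_k^2)$. Since $q>3/2$, we have $\sum b_k^2\asymp W^3/n^2$, uniformly in $x$. The sequence $(b_k)$ is odd, is unimodal for $k>0$, and has maximum $O(W/n)$. Parseval's identity over one period gives
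$$\int\Phi^2=\ell\sum b_k^2,\qquad\int|1-e^{2\pi ir/\ell}|^2\Phi(r)^2dr=\ell\sum_{k\in\mathbb Z}(b_{k+1}-b_k)^2=O(W^2/n^2).$$
Thus the normalized measure $\Phi^2\,dr$ concentrates at $0$ modulo $\ell$. The periodic extension of $a/f_*$ is continuous, so
$$EY_1(x)^2\le n\ell\{a(x)m(x)+o(1)\}\sum b_k^2.$$
Adding (5.6), and evaluating the Riemann sum as in (2.3), we obtain uniformly on $S$
$$E\{X(x)+Y_1(x)\}^2\le\{a(x)+o(1)\}\sum\omega_k^2\tau_k^2\lambda_k(x)=\{a(x)+o(1)\}\,c_\alpha\{nm(x)\}^{3/q-1}.$$
The term $f_N'$ is negligible because $N^{2-2\alpha}L=o(W^{2-2\alpha})$. In both cases, then,
$$\limsup r_n^{-2}E|\widetilde S|^2\le pJ_\eta,\qquad\text{where }J_\eta\to J\text{ as }\eta\to0.\tag{5.8}$$

*Step 4: the information inequality.* We follow the proof of the van Trees inequality (Gill and Levit, 1995). Let $\Psi$ be the projection of $r_n(T_n-\theta)$ onto the ball of radius $B$. The projection map has divergence $p$ inside the ball and nonnegative divergence outside. Integration by parts in $\theta$, followed by Step 2, gives
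$$r_n^{-1}E\,\Psi^T(\widetilde S+\nabla\log\pi_n)\ge p\,P(|\Psi|<B)\ge p(1-E|\Psi|^2/B^2).$$
The vector $\nabla\log\pi_n$ is centered and independent of $\widetilde S$. Apply the Cauchy–Schwarz inequality and (5.8), and let $\eta\to0$. This proves (5.3).

*Step 5: the exceptional set.* Suppose that the theorem fails. Then there are positive numbers $\varrho$ and $J^*$, with $\varrho J^*<p$, such that $\mathcal R(f_\xi)<\varrho$ and $J<J^*$ on a subset of $\mathcal P$ of positive probability. Choose $B$ so large that
$$p(1-\varrho/B^2)>\varrho^{1/2}(pJ^*+C_p/B^2)^{1/2}.$$
There are an integer $n_0$ and a further subset $\mathcal E$ of positive probability on which the supremum in (5.2), for this $B$, is at most $\varrho$ for all $n\ge n_0$. By Lévy's zero-one law, $\Pi_n(\mathcal E)\to1$ for almost every $\xi^*\in\mathcal E$. For such $\xi^*$ we have $\limsup\varrho_n\le\varrho$, which contradicts (5.3). □

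## 6 Discussion

With finite Fisher information, not knowing $f$ costs nothing to first order. For the densities of Section 5 it costs a power of $n$. To see this, assume $(H_1)$ and suppose that $f$ is known. For $|t|\le2n^{-1/4}$, (2.1) bounds the Hellinger affinity of the laws at $\theta$ and $\theta+t$ by $\exp(-n^{1-o(1)}|t|^{2\alpha})$. Maximize the likelihood over a lattice of mesh $n^{-C}$ within $n^{-1/4}$ of $t_0$. For large $C$, the law at the lattice point nearest $\theta$ is within $o(1)$ of the true law in total variation. A union bound then gives error $O_p(n^{-1/(2\alpha)+\epsilon})$ for every $\epsilon>0$. The exponent $1/(2\alpha)$ exceeds both $3/(4\alpha+2)$ and $2/(4\alpha+1)$.

KAD end by considering exchangeable errors, and rough densities arise naturally in that setting. Let $\mathsf B$ be a standard Brownian motion, $T$ its first hitting time of $1$, and $D$ the length of $\mathsf B([0,T])$. Put $\varepsilon_i=\mathsf B(TU_i)$, where the $U_i$ are unobserved independent uniform variables. This describes a drifting baseline sampled at unrecorded times.

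Given the path, the errors are independent, and their density is the local time divided by $T$. By the Ray–Knight theorem (Revuz and Yor, 1999, Chapter XI), the local time $\Lambda_x$ at level $1-x$ satisfies
$$d\Lambda_x=2\cdot1_{[0,1]}(x)\,dx+2\Lambda_x^{1/2}\,d\widetilde{\mathsf B}_x$$
for a Brownian motion $\widetilde{\mathsf B}$. After localization, Itô's formula, stochastic Fubini and Burkholder's inequality show that $\delta^{-1}\int_u^v(\Delta_\delta\Lambda)^2-4\int_u^v\Lambda$ is $O(\delta^{1/2})$ in every $L^r$. The net argument of Lemma 5.1 then gives $(H_3)$ with $\alpha=1/2$ and $a=4f/T$. Under $(H_1)$ and with the Wilcoxon start, Theorem 4.2 yields, for almost every path,
$$n^{3/4}(\widehat\theta-\theta)\Rightarrow N\Big(0,\frac{T^{3/2}}{4D}\,\mathbf I_p\Big).$$
Least squares converges only at rate $n^{1/2}$ in this model.

The lower bounds are proved for the Gaussian families of Section 5, and we have not proved one for this example. For $\alpha\le1/4$ we have found the exponent, but not the exact rate or a limit law. Densities whose only irregularities are isolated jumps or cusps lie outside $(H_3)$. The tuning sequences were chosen for the proofs, and their finite-sample behavior has not been studied.

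## References

Beran, R. (1974). Asymptotically efficient adaptive rank estimates in location models. *Ann. Statist.*, **2**:63–74.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.*, **10**:647–671.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, **50**:381–393.

Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. *Z. Wahrsch. Verw. Gebiete*, **66**:379–386.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. Preprint.

Dalalyan, A. S. (2007). Stein shrinkage and second-order efficiency for semiparametric estimation of the shift. *Math. Methods Statist.*, **16**:42–62.

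Dalalyan, A. S., Golubev, G. K., and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.*, **34**:169–201.

Dionne, L. (1981). Efficient nonparametric estimators of parameters in the general linear hypothesis. *Ann. Statist.*, **9**:457–464.

Erdogmus, D. and Principe, J. C. (2002). An error-entropy minimization algorithm for supervised training of nonlinear adaptive systems. *IEEE Trans. Signal Process.*, **50**:1780–1786.

Feng, O. Y., Kao, Y.-C., Xu, M., and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**:59–79.

Gupta, S., Lee, J. C. H., and Price, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. *Proc. Conference on Learning Theory*.

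Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.*, **31**:333–337.

Kahane, J.-P. (1985). *Some random series of functions*, second edition. Cambridge University Press.

Kao, Y.-C., Xu, M., and Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. *Proc. Conference on Learning Theory*.

Knapp, C. H. and Carter, G. C. (1976). The generalized correlation method for estimation of time delay. *IEEE Trans. Acoust. Speech Signal Process.*, **24**:320–327.

Kwessi, E., Abebe, A., and De Souza, G. Efficient rank regression with wavelet estimated scores. Manuscript.

Lai, P. Y. and Lee, S. M. S. (2008). Ratewise efficient estimation of regression coefficients based on $L_p$ procedures. *Statist. Sinica*, **18**:1619–1640.

Naranjo, J. D. and McKean, J. W. (1997). Rank regression with estimated scores. *Statist. Probab. Lett.*, **33**:209–216.

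Revuz, D. and Yor, M. (1999). *Continuous martingales and Brownian motion*, third edition. Springer.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.*, **3**:267–284.

Tu, J., Wu, S., Zhang, Y., and Zhou, W.-X. (2026). Generalized rank regression. arXiv:2605.23318.

van Eeden, C. (1970). Efficiency-robust estimation of location. *Ann. Math. Statist.*, **41**:172–181.

Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
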